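# Noise thresholds for the logarithmic advantage of entanglement-assisted communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** With perfect pre-shared entanglement, the capacity of a lossy and noisy bosonic channel exceeds its unassisted value by a factor that diverges as $\ln(1/N_S)$ at low signal brightness $N_S$. Stored entanglement is never perfect, and it has been unclear how much of this advantage the best encoding can retain. Here we prove a zero–one law for finite-dimensional idler memories with full-rank noise, fed by independent and identical sources of fixed block length. If the memory has zero quantum capacity, the retained fraction of the assisted capacity vanishes as $N_S\to0$. This holds with unlimited pairs, arbitrary joint encoding and decoding, and a source retuned at every $N_S$. If the quantum capacity is positive, the fraction approaches one as the block length grows. For a fixed finite-dimensional shared state, we show that any dense-coding gain preserves the logarithm, while bound entanglement gains at most a factor of two in the high-noise limit. Bell pairs whose idlers are erased with probability $p$ retain exactly the fraction $\max(0,1-2p)$. We apply the results to squeezed light in a thermal memory and to covert communication.

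## I. Introduction

Pre-shared entanglement raises the rate of classical communication, even over channels that destroy entanglement [1,2]. Over a bosonic channel with thermal noise, the ratio of the entanglement-assisted (EA) capacity $C_E$ to the unassisted capacity $C$ grows as $\ln(1/N_S)$ for weak signals. Shi, Zhang, and Zhuang [3] showed that phase modulation of two-mode squeezed vacuum (TMSV) attains this advantage at high noise. They also showed that it tolerates pure loss in distributing the sender's share, and that it lifts covert communication over $n$ modes from $\sqrt n$ to $\sqrt n\ln n$ bits. Later work obtained covert capacities [4], receiver designs [5], and an experimental advantage [6].

In these protocols the logarithm comes from an idler that is almost pure. Every real memory adds noise to the idler. One would like to know whether a better encoding restores the logarithm, and when no encoding can.

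The theory of noisy assistance gives partial answers. Horodecki *et al.* [7] found the capacity of a *noiseless* channel assisted by unlimited copies of a mixed state, and raised the problem of noisy channels. Capacity formulas are known for restricted encoders [8]. Some states that are useless for dense coding help other channels [9]. Wang [10] recently characterized the states that help at least one finite-dimensional channel, and found that they include bound entangled states. The noiseless theory therefore gives no upper bound for the bosonic problem.

This paper has three main results: 1) an encoding that keeps the logarithm with any finite-dimensional state useful for dense coding, 2) a converse, for all encoders and unlimited copies, for finite-dimensional states that have a noise floor and are not one-way distillable, and 3) a zero–one law for full-rank memories with sources of fixed block length. We prove the first two in Section IV, together with a constant bound for undistillable states, and the third in Section V. Section VI treats erased Bell pairs, TMSV sources, and covert communication.

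## II. Overview

A sender and a receiver hold as many copies of a mixed state as they wish. Their only link is the bosonic channel, so any message used to purify the pairs must be paid for in photons.

Our encoding compresses about $\ln(1/N_S)$ of the sender's shares into the position of one photon among $1/N_S$ modes. Binary phase modulation then converts a fixed fraction of the coherent information of those shares into classical information.

The converse shows that a large rate per photon requires something close to positive coherent information, and a strong converse for the quantum capacity excludes this. Such strong converses were recently proved for all finite-dimensional channels [11,12]. Their error terms, however, grow with the number of pairs, which here is unlimited and can far exceed the number of photons. We remove this obstacle by recycling the pairs. After a little added noise, any encoder can be run so gently that many runs share the same pairs.

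## III. Bosonic channels and noisy entanglement: A compendium

All information is in nats. We write $H$ for entropy, $D$ for relative entropy, $I$ for mutual information, and $I_c(S\rangle B)=H(B)-H(SB)$ for coherent information. A thermal state with $N$ photons has entropy $g(N)=(N+1)\ln(N+1)-N\ln N$.

The channel $\mathcal L=\mathcal L^{\kappa,N_B}$ has transmissivity $0<\kappa<1$ and maps the vacuum to the thermal state $\tau$ with $N_B>0$ photons. Both parameters are fixed. Define
$$
\eta=\frac{\kappa}{1+N_B},\qquad \gamma=\frac{\kappa^2}{N_B(1+N_B)},\qquad \ell=\ln\Big(1+\frac1{N_S}\Big).
$$
As $N_S\to0$, the known capacity formulas [1,2,13] give
$$
C=\kappa N_S\ln(1+1/N_B)+O(N_S^2),\qquad C_E=\eta N_S\ell+O(N_S). \tag{1}
$$

**Codes.** The sender holds $A^k$ and the receiver holds $B^k$ in the state $\rho_{AB}^{\otimes k}$, with $k$ arbitrary. An *encoder* $\Lambda$ is any channel from $A^k$ to a signal $S$ of $n$ modes. We write $E$ for the total mean photon number of its output. A code assigns an encoder to each of $M$ messages, with $E\le nN_S$ on average. The receiver jointly measures $B^k$ and the channel output $R$. The resulting capacity per mode is $C_\rho(N_S)\le C_E(N_S)$.

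Let $\omega_{RB^k}$ be the state produced by an encoder, and put
$$
\mathcal D(\Lambda)=D\big(\omega_{RB^k}\,\|\,\tau^{\otimes n}\otimes\rho_B^{\otimes k}\big)=I(R;B^k)+D(\omega_R\|\tau^{\otimes n}).
$$
The Holevo information is at most the mean relative entropy to any fixed state. By Fano's inequality, a code with error probability $P_e$ therefore obeys
$$
(1-P_e)\ln M\le \ln 2+\mathbb E\,\mathcal D(\Lambda). \tag{2}
$$
The mean is over messages and any shared randomness.

**States.** Unless stated otherwise, $\rho$ is finite dimensional. Restrict $A$ to the support of $\pi=\rho_A$, and let $|\psi\rangle_{A\bar A}=\sum_x\sqrt{\pi_x}|xx\rangle$. Then $\rho=(\mathrm{id}\otimes\Phi)(\psi)$ for a channel $\Phi:\bar A\to B$, which we regard as the idler memory.

We call $\rho$ *one-way distillable* if ebits can be extracted at a positive rate using free classical messages from sender to receiver. Every pure state of $\bar A^k$ and a reference is obtained from $\psi^{\otimes k}$ by a filter on $A^k$. The coding theorems of Ref. [14] thus make three statements equivalent:

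- $\rho$ is not one-way distillable;
- the quantum capacity $Q(\Phi)$ is zero;
- $I_c\le0$ at the output of $\Phi^{\otimes k}$, for every $k$ and every input with a reference.

We say that $\rho$ has a *noise floor* if $\rho\ge\lambda\,\pi\otimes\beta$ for some state $\beta$ and some $0<\lambda<1$. Equivalently, for some channel $\Phi'$,
$$
\Phi=(1-\lambda)\Phi'+\lambda\,\beta\operatorname{Tr}. \tag{3}
$$
Every full-rank state has a noise floor. So does every state whose idler is erased or depolarized with positive probability.

The *dense-coding gain* is
$$
s(\rho)=\sup\frac{\max\{0,I_c(S\rangle B^k)\}}{H(S)},
$$
where the supremum is over $k$ and over channels from $A^k$ to a finite-dimensional $S$ with $H(S)>0$. A noiseless qubit assisted by $\rho$ carries $1+s(\rho)$ bits [7].

## IV. Capacity with a fixed noisy state

**Theorem 1.** *Let $\rho$ be a fixed finite-dimensional state.*

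*(a) $\displaystyle\liminf_{N_S\to0}C_\rho/C_E\ge s(\rho)$.*

*(b) If $\rho$ has a noise floor and is not one-way distillable, then $C_\rho=O(N_S\,\ell^{3/4}\ln\ell)$ as $N_S\to0$. In particular, $C_\rho/C_E\to0$.*

*(c) If $\rho$ is not distillable even with two-way classical communication, then $C_\rho\le2N_S\ln(1+\sqrt\gamma)$ for every $N_S$.*

The ratio of the bound in (c) to $C$ tends to $2$ as $N_B\to\infty$. As an example of (a) and (b), take depolarized Bell pairs of fidelity $f$. Their coherent information is positive for $f\ge0.811$, so the logarithm survives. For $1/2<f\le3/4$ they are two-way distillable but not one-way distillable [15], so the logarithm is lost.

### A. Encoding: phase modulation on a single photon

**Lemma 1.** *Let $\sigma_{SB}$ be a state in which $S$ is one photon in $d$ modes and $B$ is finite dimensional. Modulate each mode by an independent, uniformly random sign. The Holevo information at the receiver satisfies $\chi\ge\eta I_c(S\rangle B)-2$.*

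*Proof.* The signs dephase the position of the photon, so the average output is $\sum_ip_i\,\mathcal L^{\otimes d}(|i\rangle\langle i|)\otimes\sigma_B^i$. Every output of $\mathcal L$ has entropy at least $g(N_B)$ [13]. By concavity of conditional entropy, the average output has entropy at least $H(B)+d\,g(N_B)$.

By phase covariance, all the signals have the same output entropy. Write $\mathcal L$ as pure loss of transmissivity $\eta$, followed by a quantum-limited amplifier of gain $1+N_B$. If the photon is lost, the output entropy is $H(B)+d\,g(N_B)$. If it survives, the complementary output $R'$ of the amplifier has $N_B(d+1)$ photons on average. Hence
$$
H(R')\le d\,g(N_B+N_B/d)\le d\,g(N_B)+1,
$$
and the Araki–Lieb inequality gives $H(RB)\le H(R')+H(SB)$. Mixing the two cases adds at most $\ln2$. Subtracting, we get $\chi\ge\eta I_c-\eta-\ln2$. ∎

*Proof of Theorem 1(a).* Fix a channel in the definition of $s(\rho)$, with output entropy $H_0$ and coherent information $I_0>0$. Let $d=\lceil1/N_S\rceil$ and $j=\lfloor\ln d/(H_0+\epsilon)\rfloor$. The sender compresses $j$ outputs onto their typical subspace, which has dimension at most $d$, and embeds it in the one-photon space. Compression changes the joint state by $o(1)$ in trace norm. By continuity of conditional entropy, the coherent information is $jI_0-o(j)$.

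Lemma 1 and the Holevo–Schumacher–Westmoreland theorem give $C_\rho\ge[\eta jI_0-o(j)]/d$. Now use Eq. (1), let $\epsilon\to0$, and take the supremum. ∎

### B. Converse for arbitrary encoders

The converse uses four lemmas, proved in the appendices. The first reduces the bosonic problem to a property of $\rho$.

**Lemma 2.** *Let $0<\delta\le1/2$ and $a\ge0$. Suppose that for every $k$, every state $\sigma_{SB^k}$ obtained from $\rho^{\otimes k}$ by a channel from $A^k$ to a finite-dimensional $S$ satisfies*
$$
\operatorname{Tr}(\sigma X^\delta)\le e^{\delta ak}\quad\text{whenever } X\ge0,\ \operatorname{Tr}_SX\le\mathbb 1. \tag{4}
$$
*Then every encoder on $k$ pairs obeys*
$$
\mathcal D(\Lambda)\le ak+\frac E\delta\ln\big(1+2^{1-2\delta}\gamma^\delta\big).
$$

*Proof of Theorem 1(c).* A state that violates $\sigma\le\mathbb 1_S\otimes\sigma_{B^k}$ is distillable [16]. Every $\sigma$ in Lemma 2 therefore satisfies this inequality, and $\operatorname{Tr}\sigma X^{1/2}\le(\operatorname{Tr}\sigma X)^{1/2}\le1$. Apply Lemma 2 with $\delta=1/2$ and $a=0$, and then Eq. (2). ∎

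**Lemma 3.** *If $\rho$ is not one-way distillable and $b=\dim B$, then Eq. (4) holds for every $0<\delta\le1/2$ with*
$$
a=a(\delta)=\delta\big[b+\tfrac14\ln^2(1+b/\delta)\big].
$$

This is a form of the strong converse of Refs. [11,12]. Appendix B gives a short direct proof.

The remaining lemmas remove the dependence on $k$. Let $\Delta_t=(1-t)\,\mathrm{id}+t\,\pi\operatorname{Tr}$ and $\Lambda_t=\Lambda\circ\Delta_t^{\otimes k}$. Running $\Lambda_t$ on copies of $\rho$ is the same as running $\Lambda$ on copies of
$$
(1-t)\rho+t\,\pi\otimes\rho_B. \tag{5}
$$
In both lemmas, $\Lambda$ has a finite photon-number cutoff, and $\bar H>0$ is any upper bound on $H(S)$.

**Lemma 4.** *If Eq. (3) holds, then for $0<t<1$ and any $\pi$, singular or not,*
$$
\mathcal D(\Lambda)\le\mathcal D(\Lambda_t)+\frac2\lambda\,t\ln(e/t)\,\bar H .
$$

**Lemma 5 (recycling).** *Let $\pi$ be invertible and $0<t\le1/4$. There are integers $J,K$ and a random encoder $\tilde\Lambda$ from $K$ pairs to $Jn$ modes, with expected photon number $JE$, such that*
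$$
\mathbb E\,\mathcal D(\tilde\Lambda)\ge J\,\mathcal D(\Lambda_{2t}),\qquad \frac KJ\le\frac{c_\pi\bar H}{t^2}.
$$
*The constant $c_\pi$ depends only on $\pi$.*

The number of pairs needed per run is thus set by the entropy of the signal, however many pairs $\Lambda$ acts on.

*Proof of Theorem 1(b).* We may assume a photon-number cutoff. Indeed, replacing outputs above a cutoff by vacuum does not raise $E$, and $\mathcal D$ is lower semicontinuous as the cutoff is removed.

Apply Lemmas 2 and 3 to each realization of $\tilde\Lambda$, average, and divide by $J$. Together with Lemma 4, this gives
$$
\mathcal D(\Lambda)\le\Big[\frac4\lambda t\ln\frac et+\frac{c_\pi a(\delta)}{t^2}\Big]\bar H+\frac E\delta\ln\big(1+2\max\{1,\gamma\}\big).
$$
The relative entropy from the signal to $n$ thermal modes of brightness $N_S$ is nonnegative, so $H(S)\le E\ell+n\ln(1+N_S)$. For $\ell\ge256$ we can therefore take
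$$
\bar H=\ell(E+nN_S),\qquad t=\ell^{-1/4},\qquad\delta=\ell^{-3/4}/\ln\ell.
$$
This yields
$$
\mathcal D(\Lambda)\le c\,(E+nN_S)\,\ell^{3/4}\ln\ell \tag{6}
$$
for all $n$, $k$ and $\Lambda$, where $c$ depends only on $\rho$, $\kappa$ and $N_B$. Averaging over messages in Eq. (2) completes the proof. ∎

## V. A zero–one law for noisy memories

In practice the memory is given and the source can be designed. Let $\Phi$ be a finite-dimensional channel describing one memory cell. A *source of block length $w$* prepares independent copies of a pure state of the sender's system and the inputs of $w$ cells. Mixed sources are covered by giving the purification to the sender.

Let $C_{\Phi,w}(N_S)$ be the supremum of $C_\rho(N_S)$ over these sources. The source may depend on $N_S$, as the TMSV source of Ref. [3] does.

**Theorem 2.** *Let $\Phi$ be finite dimensional with a full-rank Choi matrix.*

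*(a) If $Q(\Phi)=0$, then $\displaystyle\lim_{N_S\to0}C_{\Phi,w}/C_E=0$ for every fixed $w$.*

*(b) If $Q(\Phi)>0$, then $\displaystyle\lim_{w\to\infty}\liminf_{N_S\to0}C_{\Phi,w}/C_E=1$.*

*Proof.* For (b), a quantum code gives a pure state of one qubit $A$ and $w$ cells from which the receiver decodes an ebit with error $o(1)$ as $w\to\infty$. Then $I_c(A\rangle B^w)\ge\ln2-o(1)$ and $H(A)\le\ln2$. Theorem 1(a) gives the claim.

For (a), replace $\Phi$ by $\Phi^{\otimes w}$, which satisfies the same hypotheses. Equation (3) holds with $\beta$ maximally mixed, so every output of $\Phi$ is at least $\mu\mathbb 1$ for some $\mu>0$. We reduce all sources to finitely many fixed ones.

Fix $0<t<1$ and put $\epsilon=t\mu$. Take a fine enough finite net of input states, and mix each with weight $\epsilon$ of the maximally mixed state. This gives a finite set of invertible states with the following property: for every source marginal $\pi$, some member has the form $\pi_0=(1-\epsilon)\pi+\epsilon\pi'$ with $\pi'$ a state. Let $\rho$ and $\rho_0$ be the shared states corresponding to $\pi$ and $\pi_0$.

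With $\rho_0$, the sender holds a purification of $\pi_0$. A local instrument turns it into a purification of $\pi$ with probability $1-\epsilon$, and of $\pi'$ otherwise. In the second case the sender substitutes a fresh copy of $\pi$. The shared state becomes $(1-\epsilon)\rho+\epsilon\,\pi\otimes\Phi(\pi')$. The receiver applies
$$
X\mapsto qX+\big[t\rho_B-q\epsilon\,\Phi(\pi')\big]\operatorname{Tr}X,\qquad q=\frac{1-t}{1-\epsilon}.
$$
This is a channel, because $t\rho_B\ge\epsilon\mathbb 1$ and $q+t-q\epsilon=1$. The result is exactly the state in Eq. (5).

By data processing, $\mathcal D(\Lambda_t)$ for $\rho$ obeys the bound (6) for $\rho_0$. Lemma 4 then gives
$$
C_{\Phi,w}\le2N_S\Big[c_t\,\ell^{3/4}\ln\ell+\frac2\lambda t\ln(e/t)\,\ell\Big],
$$
where $c_t$ is the largest of finitely many constants. Divide by $C_E$, let $N_S\to0$, and then let $t\to0$. ∎

## VI. Applications

### A. Bell pairs with idler loss

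**Corollary 1.** *Let $\rho$ be a Bell pair whose idler is replaced by an erasure flag with probability $p$. Then*
$$
\lim_{N_S\to0}C_\rho/C_E=\max(0,1-2p).
$$
*At $p=1/2$ the advantage over $C$ still diverges, with $C_\rho=\Omega(N_S\sqrt\ell)$.*

*Proof.* One pair has $I_c=(1-2p)\ln2$ and $H(A)=\ln2$, which gives the lower bound. For $p\ge1/2$ the erasure channel is antidegradable, so $Q(\Phi)=0$ and Theorem 1(b) applies.

For $p<1/2$, fix an encoder and let $F(x)$ be its value of $\mathcal D$ when each idler survives with probability $x$. The idlers are independent, so for a set $G$ not containing $i$ we have $I(R;\bar A_i|\bar A_G)=I(R\bar A_G;\bar A_i)$. This increases with $G$. All mixed second differences of $G\mapsto I(R;\bar A_G)$ are therefore nonnegative, and $F$ is convex. Hence
$$
F(1-p)\le(1-2p)F(1)+2pF(1/2).
$$
Equation (6) bounds $F(1/2)$. The EA capacity formula gives $I(R;\bar A^k)\le nC_E(E/n)$. Lemma 2, applied with no shared state, gives $D(\omega_R\|\tau^{\otimes n})=O(E)$. Averaging in Eq. (2) and using concavity of $C_E$, we find $C_\rho\le(1-2p)C_E+o(N_S\ell)$.

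At $p=1/2$, embed $j=\lfloor\log_2d\rfloor$ qubits in one photon over $d=\lceil1/N_S\rceil$ modes. The receiver knows the surviving set $G$, and given $G$ the coherent information is $(2|G|-j)\ln2$. The conditional Holevo information is nonnegative and obeys Lemma 1. Its mean is therefore $\Omega(\sqrt j)$. ∎

The source is fixed in Corollary 1. An erasure memory does not have full-rank noise, so Theorem 2 does not extend this result to sources that are dimmed with $N_S$.

### B. Squeezed light in a thermal memory

Let $\rho_N$ be a TMSV of brightness $N$ whose idler passes through $\mathcal L^{\kappa_I,N_I}$, with $0<\kappa_I<1$ and $N_I>0$.

**Corollary 2.** *If $\ln\frac{\kappa_I}{1-\kappa_I}>g\big(\frac{N_I}{1-\kappa_I}\big)$, then some fixed $N$ gives $C_{\rho_N}=\Theta(N_S\ell)$. If $N_I>\kappa_I-1/2$, then for every finite $N_{\max}$,*
$$
\sup_{N\le N_{\max}}C_{\rho_N}=O(N_S\,\ell^{3/4}\ln\ell).
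$$

For sources of bounded brightness, 3 dB of idler loss together with any thermal noise thus removes the logarithm for all encoders.

*Proof.* The first condition makes the coherent information of $\rho_N$ positive for large $N$ [2]. Entropy is continuous at bounded energy, so the same holds after a high enough local photon-number cutoff. Theorem 1(a) applies.

For the converse, we simulate every $\rho_N$ from finitely many finite-dimensional states. The state $\rho_N$ is Gaussian, with moments
$$
\big(\langle\hat a^\dagger\hat a\rangle,\langle\hat b^\dagger\hat b\rangle,\langle\hat a\hat b\rangle^2\big)=\big(N,\ \kappa_IN+N_I,\ \kappa_IN(N+1)\big).
$$
Start from a Gaussian state of the same form with moments $(u,v,z)$. Apply pure loss of transmissivity $N/u$ at the sender, and $\mathcal L^{\zeta,\nu}$ at the receiver, where
$$
\zeta=\kappa_I(N+1)u/z,\qquad\nu=\kappa_IN+N_I-\zeta v.
$$
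This produces $\rho_N$, provided that $N/u<1$, $\zeta<1$ and $\nu>0$.

Choose $\epsilon>0$ with $N_I'=N_I-3\epsilon>\max(0,\kappa_I-1/2)$. For each $N\le N_{\max}$, choose a multiple $N'$ of $\epsilon$ with $\epsilon\le N'-N\le2\epsilon$. The state with brightness $N'$ and noise $N_I'$ satisfies the three conditions with margins uniform in $N$. Its memory channel factors as $\mathcal L^{1/2,0}\circ\mathcal L^{2\kappa_I,2N_I'}$, where the channel on the right exists because $2N_I'\ge2\kappa_I-1$. The balanced beam splitter makes the memory antidegradable, so this state is not one-way distillable.

Now apply a local cutoff on each side, replacing higher photon numbers by vacuum, and replace the idler by vacuum with a small probability. The resulting state $\hat\rho$ is finite dimensional, has a noise floor, and is not one-way distillable. It keeps the phase symmetry, and its moments can be made close enough to preserve the three conditions. Only finitely many states $\hat\rho$ are needed.

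Let each party combine $j$ copies of $\hat\rho$ on a balanced interferometer and keep the symmetric mode. By the quantum central limit theorem [17], the result converges in trace norm to the Gaussian state with the same moments. Thus $\rho_N$ is a limit of states made locally from copies of $\hat\rho$. For encoders with a cutoff, $E$ converges as well. Data processing and lower semicontinuity then transfer Eq. (6) from $\hat\rho$ to $\rho_N$. ∎

### C. Covert communication

An adversary observes the other port of the beam splitter, which is the channel $\mathcal L^{1-\kappa,N_W}$ with $N_W=\kappa N_B/(1-\kappa)$. The adversary has no access to the pairs or their purification. The parties share an unlimited secret key. Covertness requires $D(\omega_W\|\tau_W^{\otimes n})\le D_0$, where $\omega_W$ is the adversary's average state and $\tau_W$ is thermal with $N_W$ photons [4].

**Corollary 3.** *Fix a finite-dimensional $\rho$, a budget $D_0>0$, and an average error probability in $(0,1)$. The largest covert $\ln M$ over $n$ modes is*

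- *$\Theta(\sqrt n\ln n)$ if $s(\rho)>0$;*
- *$O\big(\sqrt n(\ln n)^{3/4}\ln\ln n\big)$ if $\rho$ has a noise floor and is not one-way distillable;*
- *$O(\sqrt n)$ if $\rho$ is not two-way distillable.*

*Proof.* Thermal states maximize entropy at fixed energy. The adversary's relative entropy is therefore at least $n$ times that between thermal states with $N_W+(1-\kappa)N_S$ and $N_W$ photons. This forces $N_S=O(n^{-1/2})$. The upper bounds follow from $(1-P_e)\ln M\le\ln2+nC_E$, and from Eq. (2) combined with Eq. (6) or Lemma 2.

For achievability, use $J=\lfloor n/d\rfloor$ single-photon blocks with $d=\lceil c\sqrt n\rceil$, prepared as in Section IV A. Modulate them by uniformly random Weyl operators on $\mathbb C^d$. These are passive linear transformations, so the proof of Lemma 1 still applies and $\chi=\Omega(\ln d)$.

Each output is at most $d^2$ times the average output. The Nussbaum–Szkoła log-likelihood ratio $Z$ therefore obeys $\mathbb Ee^Z\le d^2$ and $\mathbb Ee^{-Z}\le1$, so its variance is $V=O(\ln^2d)$. Random coding achieves $\ln M\ge J\chi-O(\sqrt{JV}+1)$, with constants depending only on the error probability [18]. This is $\Omega(\sqrt n\ln n)$.

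Use the key to select the codebook. The adversary then sees independent blocks, each with a maximally mixed input photon. In the notation of Appendix A for the adversary's channel, each output block is $\tau_W^{\otimes d}+d^{-1}\sum_iW_{e_ie_i}$. By Eq. (A2) and the bound $D(\omega\|\tau)\le\ln\operatorname{Tr}\omega^2\tau^{-1}$, its relative entropy is at most $\gamma_W/d$. The total is at most $\gamma_W/c^2$, which is below $D_0$ for large $c$. ∎

## VII. Conclusion

For finite-dimensional memories with full-rank noise and sources of fixed block length, some source sustains the logarithmic EA advantage exactly when the memory has positive quantum capacity. The advantage tolerates an entanglement-breaking communication channel, but in this setting it needs a memory good enough for quantum error correction. Extra pairs and joint processing cannot make up for a worse one.

Three questions remain open. Theorem 2(a) does not cover sources whose block length grows without bound as $N_S\to0$. Theorem 1 does not decide states that are one-way distillable but have $s(\rho)=0$. Finally, the optimal exponent of $\ell$ in Theorem 1(b) is only shown to lie between $1/2$ and $3/4$.

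## Appendix A: Proof of Lemma 2

We abbreviate $\tau^{\otimes n}$ and $\mathcal L^{\otimes n}$ by $\tau$ and $\mathcal L$. Let $0\le T\le\mathbb 1$ be a test on $RB^k$ with $\operatorname{Tr}_R(\tau T)\le e^{-r}\mathbb 1$. Let $P_m$ project the signal onto $m$ photons, and put $c_\delta=1+2^{1-2\delta}\gamma^\delta$. We first show that every encoded state $\sigma_{SB^k}$ obeys
$$
\operatorname{Tr}\big[T\,\mathcal L(P_m\sigma P_m)\big]\le c_\delta^{\,m}e^{\delta(ak-r)}. \tag{A1}
$$

**An orthogonal expansion.** A coherent state $|z\rangle$, $z\in\mathbb C^n$, produces the displaced thermal state $\tau_{\sqrt\kappa z}$. Define its Taylor coefficients, with multi-indices $\mu,\nu$, by
$$
\tau_{\sqrt\kappa z}=\sum_{\mu,\nu}W_{\mu\nu}\frac{\bar z^\mu z^\nu}{\sqrt{\mu!\,\nu!}}.
$$
Conjugation by $\tau$ multiplies $\hat a^\dagger$ by $N_B/(N_B+1)$ and $\hat a$ by the inverse factor. So $\tau_\alpha\tau^{-1}$ is a scalar multiple of $\exp[\alpha\cdot\hat a^\dagger/(N_B+1)+\bar\alpha\cdot\hat a/N_B]$. Its mean in $\tau$ is one. Displacing $\tau$ gives
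$$
\operatorname{Tr}(\tau_\alpha\tau^{-1}\tau_{\alpha'})=\exp\Big[\frac{\alpha\cdot\bar\alpha'}{N_B+1}+\frac{\bar\alpha\cdot\alpha'}{N_B}\Big].
$$
Comparing coefficients,
$$
\operatorname{Tr}\big(W_{\mu\nu}^\dagger\tau^{-1}W_{\mu'\nu'}\big)=\delta_{\mu\mu'}\delta_{\nu\nu'}\Big(\frac\kappa{N_B+1}\Big)^{|\mu|}\Big(\frac\kappa{N_B}\Big)^{|\nu|}. \tag{A2}
$$

**Decomposing the test.** Identify the $j$-photon space with the symmetric subspace of $(\mathbb C^n)^{\otimes j}$. On this space together with $B^k$, define the Hermitian operator
$$
T_j=\sum_{|\mu|=|\nu|=j}|\mu\rangle\langle\nu|\otimes F_{\mu\nu},\qquad F_{\mu\nu}=\operatorname{Tr}_R(TW_{\mu\nu}).
$$
Let $G_m=P_m\mathcal L^\dagger(T)P_m$. Taking the terms of equal degree in $z$ and $\bar z$ in $\langle z|\mathcal L^\dagger(T)|z\rangle$ gives
$$
e^{-|z|^2}\sum_m\frac{\langle z^{\otimes m}|G_m|z^{\otimes m}\rangle}{m!}=\sum_j\frac{\langle z^{\otimes j}|T_j|z^{\otimes j}\rangle}{j!}.
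$$
These diagonal elements determine operators on the symmetric subspaces. With compression to those subspaces understood,
$$
G_m=\sum_j\binom mjT_j\otimes\mathbb 1,\qquad T_j=\sum_i(-1)^{j-i}\binom jiG_i\otimes\mathbb 1. \tag{A3}
$$
Since $\|G_i\|\le1$, we have $\|T_j\|\le2^j$.

For vectors $u,v$ of $B^k$, put $T_{vu}=\langle v|T|u\rangle$. Then
$$
\langle v|F_{\mu\nu}|u\rangle=\operatorname{Tr}\big[(T_{vu}\tau^{1/2})(\tau^{-1/2}W_{\mu\nu})\big].
$$
Equation (A2) and Bessel's inequality give
$$
\sum_{|\mu|=|\nu|=j}|\langle v|F_{\mu\nu}|u\rangle|^2\le\gamma^j\operatorname{Tr}\big(\tau T_{vu}^\dagger T_{vu}\big).
$$
Summing over an orthonormal basis of vectors $v$, we obtain
$$
\operatorname{Tr}_ST_j^2\le\gamma^j\operatorname{Tr}_R(\tau T^2)\le\gamma^je^{-r}\mathbb 1.
$$
So $X_j=\gamma^{-j}e^rT_j^2$ is admissible in Eq. (4), and
$$
T_j\le\|T_j\|^{1-2\delta}|T_j|^{2\delta}\le(2^{1-2\delta}\gamma^\delta)^je^{-\delta r}X_j^\delta.
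$$
The $j$-photon marginal of $P_m\sigma P_m$ arises from a trace-nonincreasing operation on $A^k$. Completing this operation to a channel can only raise the mean of $X_j^\delta$, so Eq. (4) applies. Summing in Eq. (A3) proves Eq. (A1).

**From tests to relative entropy.** Let $0<r_0<r_1<\mathcal D(\Lambda)$, and run $\Lambda$ independently $q$ times. Quantum Stein's lemma [19] gives tests $T'$ that accept $\omega^{\otimes q}$ with probability tending to one, and accept the reference state with probability at most $e^{-qr_1}$.

Let $\Pi$ project the receiver's shares onto the eigenvalues of $\operatorname{Tr}_R(\tau^{\otimes q}T')$ that are at most $e^{-qr_0}$. By Markov's inequality, $\Pi$ fails with probability at most $e^{-q(r_1-r_0)}$. Thus $T=\Pi T'\Pi$ still accepts with probability tending to one, and satisfies the hypothesis of Eq. (A1) with $r=qr_0$.

The total photon number is at most $m_q=\lceil q(E+\epsilon)\rceil$ with probability tending to one. Gentle measurement, the pinching inequality and Eq. (A1) give
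$$
1-o(1)\le(m_q+1)^2\,c_\delta^{\,m_q}\,e^{\delta q(ak-r_0)}.
$$
Hence $r_0\le ak+(E+\epsilon)\delta^{-1}\ln c_\delta$. Let $\epsilon\to0$ and $r_0\to\mathcal D(\Lambda)$. ∎

## Appendix B: Proof of Lemma 3

We smooth the test site by site, in the spirit of Liu, van Handel, and Verdú [20], and then apply the operator Kantorovich inequality. The latter states that if $\mathbb 1\le V\le h\mathbb 1$ and $P$ is a projector, then
$$
PVP\le c_hV,\qquad c_h=\frac{(1+h)^2}{4h}\le e^{(\ln h)^2/4}. \tag{B1}
$$
To see this, compress $V+hV^{-1}\le1+h$ to the range of $P$. With $G=PV^{-1}P$ on that range, we get $PVP\le1+h-hG\le c_hG^{-1}$. Finally, $PG^{-1}P\le V$, because $V^{-1/2}PG^{-1}PV^{-1/2}$ is a projector.

By continuity, assume $X>0$. Define
$$
\mathcal T_i(X)=\mathbb 1_{B_i}\otimes\operatorname{Tr}_{B_i}X,\qquad Y=\prod_{i=1}^k(\mathrm{id}+\delta\mathcal T_i)(X),\qquad V=Y^\delta.
$$
Then $Y\ge X$ and $\operatorname{Tr}_SY\le e^{k\delta b}\mathbb 1$.

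For each $i$ we can write $Y=Z+\delta\mathcal T_i(Z)$ with $Z>0$. Since $Z\le b\,\mathcal T_i(Z)$,
$$
\delta\mathcal T_i(Z)\le Y\le(b+\delta)\mathcal T_i(Z).
$$
The power $\delta$ is operator monotone. Hence $V_i\le V\le hV_i$, where $h=(1+b/\delta)^\delta$ and $V_i=[\delta\mathcal T_i(Z)]^\delta$ acts trivially on $B_i$.

Dilate $\Phi$ to an isometry into $B$ and an environment, and let $P_i$ project onto its range at site $i$. This projector commutes with $V_i$. Applying Eq. (B1) to $V_i^{-1/2}VV_i^{-1/2}$ gives $P_iVP_i\le c_hV$. Iterating over the sites,
$$
PVP\le c_h^kV,\qquad P=P_1\cdots P_k.
$$

Let $v$ be a unit eigenvector of $PVP$ with the largest eigenvalue $\theta$. Then $\theta|v\rangle\langle v|\le c_h^kV$, so $\langle v|V^{-1}|v\rangle\le c_h^k/\theta$. Jensen's inequality gives
$$
\ln\theta\le k\ln c_h+\delta\langle v|\ln Y|v\rangle.
$$
The vector $v$ lies in the range of $P$. It is therefore the dilated output of $\Phi^{\otimes k}$ on some input, and $I_c(S\rangle B^k)_v\le0$. Data processing gives $D(v_{SB^k}\|Y)\ge D(v_{B^k}\|\operatorname{Tr}_SY)$, which implies
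$$
\langle v|\ln Y|v\rangle\le I_c(S\rangle B^k)_v+k\delta b\le k\delta b.
$$
Thus $\ln\theta\le\delta k\,a(\delta)$. Every $\sigma$ in Eq. (4) has an extension supported on the range of $P$, so $\operatorname{Tr}\sigma X^\delta\le\operatorname{Tr}\sigma V\le\theta$. ∎

## Appendix C: Proof of Lemma 4

**A bound on total influence.** Suppose the systems $\bar A_i$ are mutually independent but correlated with a system $U$. Send each $\bar A_i$ to $O_i$ through a channel of the form (3). Writing $O_{-i}$ for all outputs except $O_i$, we claim that
$$
\sum_iI(UO_{-i};O_i)\le I(U;\bar A^k)/\lambda. \tag{C1}
$$
Put $U_i=UO_{<i}\bar A_{>i}$. By independence and the chain rule,
$$
I(U;\bar A^k)-I(U;O^k)=\sum_i\big[I(U_i;\bar A_i)-I(U_i;O_i)\big].
$$
Convexity and data processing give $I(U_i;O_i)\le(1-\lambda)I(U_i;\bar A_i)$. Each summand is therefore at least $\lambda I(U_i;\bar A_i)\ge\lambda I(UO_{-i};O_i)$. This proves Eq. (C1).

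**The effect of noise on one site.** For finite-dimensional states with $D(\omega\|\sigma)<\infty$,
$$
D\big((1-t)\omega+t\sigma\,\|\,\sigma\big)\ge\big[1-t\ln(e/t)\big]D(\omega\|\sigma). \tag{C2}
$$
We use the integral representation of Ref. [21]. Let $\sigma_x=(1-x)\sigma+x\omega$ and $f(x)=D(\sigma_x\|\sigma)$. Then $f(0)=f'(0)=0$ and $f''(x)=q(\sigma_x)$, where
$$
q(\zeta)=\int_0^\infty\operatorname{Tr}\big[\big((\omega-\sigma)(\zeta+u)^{-1}\big)^2\big]\,du.
$$
The function $q$ decreases in the operator order and is homogeneous of degree $-1$. Hence $\phi(x)=(1-x)f''(x)=q\big(\sigma+\frac x{1-x}\omega\big)$ is nonincreasing. Also,
$$
f(1)=\int_0^1\phi(x)\,dx,\qquad f(1-t)=\int_0^1\phi(x)\Big(1-\frac t{1-x}\Big)_+dx.
$$
The last factor is nonincreasing and has integral $1-t\ln(e/t)$. Chebyshev's integral inequality gives Eq. (C2).

**Combining the two.** We may truncate $R$ to finite dimension and remove the truncation at the end, since $B^k$ is finite dimensional. Let $B_i'$ be $B_i$ after replacement by $\rho_B$ with probability $t$. The marginal on $R$ is unchanged. With $U_i=RB'_{<i}B_{>i}$, the chain rule and Eq. (C2) give
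$$
\mathcal D(\Lambda)-\mathcal D(\Lambda_t)=\sum_i\big[I(U_i;B_i)-I(U_i;B_i')\big]\le t\ln(e/t)\sum_iI(RB_{-i};B_i).
$$
By Eq. (C1), the last sum is at most $I(R;\bar A^k)/\lambda\le2H(S)/\lambda$. ∎

## Appendix D: Proof of Lemma 5

That added noise can make a measurement gentle is known from Aaronson and Rothblum [22]. We need a version for quantum outputs, with the disturbance controlled by entropy.

**A gentle implementation.** For $t\le y<1$, let $\xi_{S\bar A^k}=(\Lambda_y\otimes\mathrm{id})(\psi^{\otimes k})$. On $\psi$, the noise $\Delta_y$ can be moved from $A$ to $\bar A$. Equation (C1) then gives
$$
\sum_iI_i\le2\bar H/t,\qquad I_i=D(\xi\,\|\,\xi_{-i}\otimes\pi),
$$
where $\xi_{-i}=\operatorname{Tr}_{\bar A_i}\xi$.

Consider the canonical purification $|\sqrt\xi\rangle$ on $S\bar A^kS'A^k$. Its marginal on $\bar A^k$ is $\pi^{\otimes k}$, so an isometry $A^k\to SS'A^k$ produces it from $\psi^{\otimes k}$. Discarding $S'$ gives a channel $\Gamma_y:A^k\to SA^k$. Since $\pi$ is invertible, its marginal channel to $S$ is $\Lambda_y$.

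The overlap of $|\sqrt\xi\rangle$ with $|\sqrt{\xi_{-i}}\rangle\otimes|\psi\rangle_{A_i\bar A_i}$ is
$$
\operatorname{Tr}\big(\sqrt\xi\sqrt{\xi_{-i}\otimes\pi}\big)\ge e^{-I_i/2},
$$
because the Petz–Rényi divergence of order $1/2$ is at most $D$. The pair $A_i\bar A_i$ therefore has fidelity at least $1-I_i$ with $\psi$.

Let $\mathcal M_i:A\to A$ be the action of $\Gamma_y$ on site $i$ when the other inputs are independent copies of $\pi$. The average $\mathcal M=k^{-1}\sum_i\mathcal M_i$ obeys
$$
\langle\psi|(\mathcal M\otimes\mathrm{id})(\psi)|\psi\rangle\ge1-\epsilon,\qquad\epsilon=\frac{2\bar H}{tk}.
$$
Padding $\Lambda$ with unused pairs makes $\epsilon$ as small as we wish.

**Standardizing the damage.** There is a constant $c_0$, depending only on $\pi$, such that for small $\epsilon$ some channel $\mathcal C$ satisfies
$$
\mathcal C\circ\mathcal M=\Delta_{c_0\epsilon}. \tag{D1}
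$$
To prove this, write the Kraus operators of $\mathcal M$ as $z_j\mathbb 1+L_j$ with $\operatorname{Tr}\pi L_j=0$. Then
$$
\sum_j\operatorname{Tr}\pi L_j^\dagger L_j=1-\sum_j|z_j|^2\le\epsilon.
$$
With $L=\sum_j\bar z_jL_j=O(\sqrt\epsilon)$, we have $\mathcal M(X)=X+LX+XL^\dagger+O(\epsilon\|X\|)$. Trace preservation forces $L+L^\dagger=O(\epsilon)$. So $\mathcal M=\mathcal U+O(\epsilon)$, where $\mathcal U$ is conjugation by the unitary $e^{(L-L^\dagger)/2}$.

Set $\mathcal C=\Delta_{c_0\epsilon}\circ\mathcal M^{-1}$. It preserves trace and Hermiticity, and $\mathcal C\circ\mathcal U=\Delta_{c_0\epsilon}+O(\epsilon)$ with a constant depending only on $\pi$. The Choi matrix of $\Delta_{c_0\epsilon}$ is at least $c_0\epsilon\,\pi_{\min}\mathbb 1$. Hence $\mathcal C$ is completely positive when $c_0$ is large enough.

**Reusing the pairs.** Pad so that $c_0\epsilon\le t$, and let $h=\lfloor t/(c_0\epsilon)\rfloor$. Arrange $K=k^h$ pairs on the grid $\{1,\dots,k\}^h$. In round $r=1,\dots,h$, the sender acts separately on every line parallel to axis $r$.

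Define $x_r$ and $y_r$ by
$$
1-x_r=(1-c_0\epsilon)^{r-1},\qquad(1-x_r)(1-y_r)=1-2t.
$$
Then $x_r\le t\le y_r\le2t$. On each line, the sender does the following:

1. Permute the $k$ shares uniformly at random.
2. Apply $\Gamma_{y_r}$ and transmit $S$.
3. Undo the permutation and apply the corresponding $\mathcal C$ to every share.

All permutations are independent. They are the randomness of $\tilde\Lambda$.

We claim that, averaged over earlier permutations, the pairs on a line at the start of round $r$ are independent copies of $(\Delta_{x_r}\otimes\mathrm{id})(\psi)$. They are independent because earlier rounds acted within slabs of fixed $r$th coordinate, and the line meets each slab once. Given this independence, round $r$ applies $\mathcal C\circ\mathcal M$ to the marginal of each pair. Equation (D1) then proves the claim by induction.

Fix one run and its permutation, and average over the other permutations. Its signal and the receiver's shares on its line are exactly in the state produced by $\Lambda_{2t}$, up to that permutation. In particular, the expected photon number of the run is $E$.

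There are $J=hk^{h-1}$ runs. For each realization, subadditivity of conditional entropy gives
$$
\mathcal D(\tilde\Lambda)\ge\sum_{l=1}^JD\big(\omega_{R_lB^K}\,\|\,\tau^{\otimes n}\otimes\rho_B^{\otimes K}\big).
$$
Discard the shares outside the line of run $l$ and use convexity of $D$. The expectation of each term is then at least $\mathcal D(\Lambda_{2t})$. Finally,
$$
\frac KJ=\frac kh\le\frac{2c_0\epsilon k}t=\frac{4c_0\bar H}{t^2}.\qquad∎
$$
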